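# On Attainable Approximation Errors in Online Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for nonrealizable imitation learning contain an approximation error that does not vanish with more data. Li and Zhang measure it by $\beta_k$, the error of the best base policy on the states visited by the worst $k$ mixed policies. Dynamic regret leads to $\beta_1$, and static regret over $N$ rounds leads to the larger $\beta_N$. We ask what loss can be guaranteed, by any method, when $\beta_k\le b$. For $B$ base policies and horizon $H$, we obtain three results. (1) The attainable per-step loss $p$ has a sharp threshold at $k\cdot\mathrm{kl}(b\|p)=\ln B$. No-regret learning reaches it, and crossing it takes exponentially many samples, whatever policy the learner outputs. (2) With polynomially many samples, the best approximation factor relative to $\beta_1$ is $\tilde\Theta(H)$, although some mixed policy always achieves factor 1. (3) For learners that output mixed policies, crossing the threshold is PPAD-hard even when the MDP and the expert are known.

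## 1 Introduction

Interactive imitation learning (IL) trains a policy from expert annotations of the states that the learner visits. The DAgger reduction [1] analyzes this process through online learning. When the expert lies outside the policy class $\mathcal B$, the resulting bound is a regret term plus an approximation error.

Li and Zhang [2] developed this approach for classification losses. Their LOGGER framework uses mixed policies $\Pi_{\mathcal B}$, which draw a fresh base policy at every step. Following [3], they bound the approximation error by $\beta_k=\mathrm{Bias}(\mathcal B,\Pi_{\mathcal B},k)$. With recoverability constant $\mu$, small static regret gives suboptimality about $\mu H\beta_N$, and small dynamic regret gives the better value $\mu H\beta_1$. They minimize static regret efficiently, and prove that minimizing dynamic regret is PPAD-hard.

This rules out one route to the better guarantee, but it does not rule out the guarantee. In their hard instance no base policy ever takes the expert's action. Thus $\beta_1=1$, and every policy has suboptimality at most $\mu H\beta_1$. This leads to a question that, to our knowledge, has not been studied:

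> Can an efficient learner attain the approximation error $\beta_1$, or $\beta_k$ for some intermediate $k$? If not, how close can it get?

**An overview of our results.** Suppose $\beta_k\le b$. Short arguments give two efficient guarantees on the per-step loss (Section 3). One is the solution $p$ of $k\cdot\mathrm{kl}(b\|p)=\ln B$, and the other is $2Hb$.

Our main result is that the first is optimal including its leading constant, and the second is optimal up to logarithmic factors (Section 4). The lower bound is unconditional and covers improper, history-dependent policies. For example, there are two-action instances with $\beta_1\le\mathrm{polylog}(H)/H$ on which polynomially many samples give no appreciable advantage over coin flipping. Section 5 gives the computational counterpart. Additional related works are in Appendix A.

## 2 Preliminaries

**Basic definitions.** Let $\mathrm{kl}(b\|p)=b\ln\frac bp+(1-b)\ln\frac{1-b}{1-p}$ and $\mathrm{clip}(x)=\min(1,\max(0,x))$. Let $I(\cdot)$ be the indicator function.

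**Episodic MDPs.** An *instance* consists of a layered MDP, a deterministic expert $\pi^E$, and a class $\mathcal B$ of $B\ge2$ deterministic policies. The MDP has $S$ states, $A$ actions, horizon $H$, and costs in $[0,1]$. As in [2], $S$ may be exponentially large. A policy $\pi$ has expected total cost $J(\pi)$ and average state distribution $d_\pi$. The instance is $\mu$-*recoverable* if the expert's advantage function is bounded by $\mu$ in absolute value.

**Approximation errors.** For a distribution $u$ on $\mathcal B$, the mixed policy $\pi_u\in\Pi_{\mathcal B}$ is $\pi_u(a|s)=\sum_hu[h]\,I(h(s)=a)$. Define

$$\mathrm{err}(u,h)=\Pr_{s\sim d_{\pi_u}}[h(s)\ne\pi^E(s)],\qquad \beta_k=\max_{u_1,\dots,u_k}\ \min_{h\in\mathcal B}\ \frac1k\sum_{j=1}^k\mathrm{err}(u_j,h).$$

Clearly $\beta_1\le\beta_k$. The variational inequality of [2, Appendix F] has an exact solution $u^*$, which satisfies

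$$\sum_hu^*[h]\,\mathrm{err}(u^*,h)=\min_h\mathrm{err}(u^*,h)\le\beta_1.\tag{1}$$

So a mixed policy with suboptimality at most $\mu H\beta_1$ always exists.

**Learners.** A *query* names a state $s$. It returns the transition probabilities and costs of all actions at $s$, the action $\pi^E(s)$, and the vector $(h(s))_{h\in\mathcal B}$. Queries can simulate rollouts, annotations, and calls to a classification oracle.

A learner makes adaptive queries, with unlimited computation, and outputs a policy $\hat\pi$. This policy may be randomized and history-dependent. When executed, it observes each visited state and the actions of all base policies there. This covers mixtures of any number of mixed policies, majority votes, and nonstationary policies.

## 3 What can be attained efficiently?

**Theorem 1.** *Suppose the instance is $\mu$-recoverable and $\beta_k\le b\le 1$. Let*

$$p^*=\max\{p\in[b,1]:k\cdot\mathrm{kl}(b\|p)\le\ln B\}.$$

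1. *LOGGER with Hedge, run for $N$ rounds with one annotation per round, satisfies*
$$\mathbb E[J(\hat\pi)]-J(\pi^E)\le\mu H\big(p^*+O(\sqrt{\ln(B)/N})\big).$$
2. *Given $N$ expert trajectories, let $\hat h\in\mathcal B$ reproduce the largest number of them in full. Then*
$$\mathbb E[J(\hat h)]-J(\pi^E)\le H\big(2Hb+\sqrt{\ln(B)/(2N)}\big).$$

Both algorithms run in time $\mathrm{poly}(B,H,N)$. The proof is in Appendix B. Part 1 uses a sampling argument to show that $\beta_N\le p^*$ for every $N$. Part 2 converts the policy in (1) into a single base policy that usually follows the expert for a whole episode.

## 4 A matching lower bound for all learners

Neither algorithm searches for the policy in (1). We now show that such a search cannot improve the guarantees at subexponential cost.

**Theorem 2.** *There are absolute constants $C,n_0$ with the following property. Let*

$$n\ge n_0,\qquad 2\le A\le n,\qquad n^{C+2}\le B,H\le e^n,\qquad 0<p\le1-1/A.$$

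*There is a family of 1-recoverable instances with these values of $A,B,H$, and with $\ln S=\mathrm{poly}(n)$, such that:*

*(a) Every instance has $\beta_k\le b+n^C/H$ for all $k\le n$ and $b\in[0,p]$ that satisfy*

$$k\cdot\mathrm{kl}(b\|p)\le\ln B-C\ln n.\tag{2}$$

*(b) Every learner that makes at most $2^{n/C}$ queries has, on some instance,*

$$\mathbb E[J(\hat\pi)]-J(\pi^E)\ge H(p-1/n).$$

The restriction on $p$ is necessary, because uniformly random actions have per-step loss at most $1-1/A$. The instances also have separator sets of size $\lceil\log_2B\rceil$, so they meet the structural assumption of [2]. The proof is in Appendix C.

**Technical challenges.** A hard equilibrium problem is not enough, since policies far from equilibrium may still have low loss. Every policy that the learner can find must be bad. Meanwhile, one base policy must do well on the states of *any* $k$ mixed policies, including those that the learner cannot find.

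**Our approach.** A mixed policy resamples at every step, so the MDP can estimate statistics of $u$ early in an episode. It then chooses which base policies will err for the rest of the episode. It picks this error pattern from an exponentially large dictionary of random patterns of density $p$. Under (2), some base policy errs in at most a $b$ fraction of any $k$ patterns.

Once overweighted groups of policies are penalized, each $u$ does well against only a short list of patterns. The MDP should avoid this list. Its choice must also be stable under estimation noise, since otherwise $k$ mixed policies would trigger many more than $k$ patterns. By (1), no stable rule can always succeed. The main step (Lemma 5) is a stable rule that fails only by exhibiting an approximate fixed point of a hard Brouwer function.

**Corollary 3.** *For all large $H$, there is a family of 1-recoverable, two-action instances with $B=\mathrm{polylog}(H)$ and $\beta_1\le\mathrm{polylog}(H)/H$, on which every learner making $\mathrm{poly}(H)$ queries has worst-case expected suboptimality at least $(1/2-o(1))H$.*

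*Proof.* In Theorem 2, take $n=\lceil\ln^2H\rceil$, $B=n^{C+2}$, $p=1/2$, $k=1$ and $b=0$. ∎

**Discussion and comparison.** By Corollary 3, the bound $2H^2\beta_1$ from Theorem 1 is optimal up to logarithmic factors. When error is measured by $\beta_1$, interaction therefore does not remove the quadratic dependence on the horizon. On the same family, a learner in $\Pi_{\mathcal B}$ with polynomially many queries has expected dynamic regret at least $(1/2-o(1))N$, without any complexity assumption.

The thresholds in Theorems 1 and 2 differ by $C\ln n$, which is $O(\ln\ln B)$ when $n=\mathrm{polylog}(B)$. Table 1 lists three special cases.

| Promise | Some policy in $\Pi_{\mathcal B}$ achieves | Best guarantee with $2^{n/C}$ queries |
|---|---|---|
| $\beta_k\le n^{-2}$, $\ k\le\log_2B$ | $\le n^{-2}$ | $1/2$ |
| $\beta_k\le n^{-2}$, $\ k>\log_2B$ | $\le n^{-2}$ | $1-B^{-1/k}$ |
| $\beta_k\le b$ for fixed $b\in(0,\frac12)$, $\ k\gg\ln B$ | $\le b$ | $b+\sqrt{2b(1-b)\ln(B)/k}$ |

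*Table 1: Per-step suboptimality to leading order, for $A=2$, $\mu=1$, $k\le n$, $\ln n=o(\ln B)$, and $B,H$ as in Theorem 2.*

## 5 Computational hardness with a known MDP and expert

A learner that knows the expert can simply output it. In this section we therefore restrict the output to $\Pi_{\mathcal B}$, as [2] does.

**Theorem 4.** *Fix a rational $p\in(0,1/2]$ and an integer $C'\ge C+2$. Consider 1-recoverable instances with $A=2$ and $B=H=n^{C'}$, given by circuits for the MDP simulator, the expert and the base policies. Suppose a randomized algorithm runs in time polynomial in $n$ and the circuit size. Suppose that whenever Theorem 2(a) holds, it returns with probability at least $1/2$ a list of policies in $\Pi_{\mathcal B}$, one of which has*

$$J(\pi)-J(\pi^E)\le H(p-1/n).$$

*Then every problem in PPAD has a randomized polynomial-time algorithm.*

The right side of (2) is now $(1-C/C')\ln B$, so the leading constant is again optimal. The proof, in Appendix D, uses list decoding to make the construction efficient.

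## 6 Conclusion

We determined how much an efficient imitation learner can gain from a bound on $\beta_k$. Outside the nearly realizable regime, the worst-case gain is exactly what that bound implies about $\beta_N$ for large $N$.

Our instances have exponentially many states, so Theorem 4 does not subsume the tabular hardness result of [2]. The horizon must exceed a large fixed power of $k$ and $\ln B$. Theorem 2 also counts environment queries together with annotations. The threshold remains open for tabular MDPs, for short horizons, and for annotations alone.

## Appendix A: Additional related works

**Nonrealizable IL.** The closest results are the hardness theorems for dynamic regret in [2, 4]. The later algorithm of [5] replaces separator sets by a covering distribution and again controls static regret. Trajectory-level analyses of behavior cloning appear in [6, 7], and our proof of Theorem 1(2) follows that viewpoint. The barriers in [7] concern offline learning, with misspecification measured on expert trajectories.

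**Hardness of equilibria.** Hardness is known for performatively stable points [8], sparse equilibria [9, 10], fixed sets [11], and relaxed Sperner problems [12]. These problems require an output of limited size that satisfies a fixed-point or equilibrium condition. Here the learner needs only low cost, and $k$ constrains the instance rather than the output.

**Borrowed techniques.** The sampling argument in Theorem 1(1) is that of [13]. Rounding along diagonal shifts adapts the equiangle sampling of [14]. Our random table acts as an extractor code [15]. The pigeonhole argument over logarithmically many levels in Lemma 5 is similar in spirit to the identification argument of [9].

## Appendix B: Deferred materials from Section 3

*Proof of Theorem 1(1).* Suppose $\beta_N>b$, and let $u_1,\dots,u_N$ attain $\beta_N$. Draw $k$ of them independently and uniformly. Each $h$ has mean error at least $\beta_N$. By the Chernoff–Hoeffding bound, its average error on the sample is at most $b$ with probability at most $e^{-k\,\mathrm{kl}(b\|\beta_N)}$.

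Since $\beta_k\le b$, this event always occurs for some $h$. Thus $1\le Be^{-k\,\mathrm{kl}(b\|\beta_N)}$, which gives $\beta_N\le p^*$. The same bound is trivial when $\beta_N\le b$. By [2, Sections 2–3], LOGGER with Hedge has expected suboptimality at most $\mu H(\beta_N+O(\sqrt{\ln(B)/N}))$. ∎

*Proof of Theorem 1(2).* Let $\mathrm{dis}(h)$ be the probability that $h$ disagrees with an expert trajectory at some step. Along an expert trajectory, put $r_t=\Pr_{h\sim u^*}[h(s_t)\ne\pi^E(s_t)]$. The probability that $\pi_{u^*}$ ever deviates from the expert is $\mathbb E_{\pi^E}[1-\prod_t(1-r_t)]$. By (1), this is at most $H\beta_1$. Since $\min(1,x)\le2(1-e^{-x})$ for $x\ge0$,

$$\mathbb E_{h\sim u^*}\mathrm{dis}(h)\le\mathbb E_{\pi^E}\min\Big(1,\sum_tr_t\Big)\le2\,\mathbb E_{\pi^E}\Big[1-\prod_t(1-r_t)\Big]\le2Hb.$$

Empirical risk minimization over a finite class gives $\mathbb E\,\mathrm{dis}(\hat h)\le2Hb+\sqrt{\ln(B)/(2N)}$. Coupling the two policies until their first disagreement gives $J(h)-J(\pi^E)\le H\,\mathrm{dis}(h)$ for every $h$. ∎

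## Appendix C: Deferred materials from Section 4

### C.1 External results and parameters

**Fact 1.** There are absolute constants $\Lambda\ge1$ and $\epsilon_0,c_0\in(0,1)$ such that the following holds. Consider maps $f:[0,1]^n\to[0,1]^n$ that are $\Lambda$-Lipschitz in $\ell_\infty$. Call $m$ a *solution* if $\|f(m)-m\|_\infty\le\epsilon_0$.

1. For large $n$, every randomized algorithm making at most $2^{c_0n}$ evaluations finds a solution with probability at most $2^{-c_0n}$ on some $f$ [16].
2. Finding a solution is PPAD-hard when $f$ is given by a circuit that can be evaluated in polynomial time [17, Theorem 3 and Lemma 1].

**Fact 2.** Let $E\subseteq\mathbb F_q^2$, $d\ge1$, $t>0$ and $t^2\ge2d|E|$. At most $2|E|/t$ polynomials of degree at most $d$ pass through $t$ or more points of $E$. They can be listed in time $\mathrm{poly}(q)$ [18].

For the count, note that $L=\lfloor2|E|/t\rfloor+1$ such polynomials would cover at least $Lt-d\binom L2\ge Lt/2>|E|$ points.

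Fix a prime $q\in[n^{17},2n^{17}]$, and set

$$\kappa=1/\lceil4/\epsilon_0\rceil,\qquad\lambda=1+2\Lambda/\kappa,\qquad\alpha=n^{-3},\qquad T=n^3,\qquad G=n^8,$$

$$W=n^{15},\qquad R=TqG,\qquad D=\lfloor\ln(W)/\kappa\rfloor+1.$$

Since $\lambda^D=n^{O(1)}$, there is an absolute integer constant $C_1$ such that $\eta=n^{-C_1}$ satisfies

$$\lambda^D\,(2WR^2/\alpha+W)\,\eta<\kappa/(2T).\tag{3}$$

In particular, $\eta\le\min(\kappa,\ \alpha/R^2,\ n/R)$. Put $K=n/\eta^2$ and $H_0=R(q+1)K$. Choose an integer $C\ge\max(36,2/c_0)$ with $H_0+2\le n^C$. Throughout, $n$ is sufficiently large, and in particular $D\le n/2$.

A *name* is a point $v=(v^{(1)},\dots,v^{(D)})$ of $V=(\{0,\kappa,\dots,1\}^n)^D$. Names will index the error patterns. Let $P_v$ be the polynomial over $\mathbb F_q$ whose $nD$ coefficients are the entries of $v/\kappa$. Distinct names give distinct polynomials, of degree at most $n^2$.

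### C.2 A stable rule for avoiding a list

Fix $f$ as in Fact 1. A *weighted list* is a map $\omega:V\to[0,1]$ with $\|\omega\|_1\le W$. Starting from $\omega_0=\omega$, define for $j=1,\dots,D$

$$m_j=\left\lfloor\frac{\sum_v\omega_{j-1}(v)\,v^{(j)}}{\max(1,\|\omega_{j-1}\|_1)}\right\rfloor_\eta,\qquad g^{(j)}=f(m_j),$$

$$\omega_j(v)=\omega_{j-1}(v)\cdot\mathrm{clip}\big(2-\|v^{(j)}-g^{(j)}\|_\infty/\kappa\big).$$

Here $\lfloor\cdot\rfloor_\eta$ rounds each coordinate down to a multiple of $\eta$. Write $g(\omega)=(g^{(1)},\dots,g^{(D)})$.

**Lemma 5.** *For weighted lists $\omega,\omega'$:*

1. *If some $v$ has $\omega(v)=1$ and $\|v-g(\omega)\|_\infty\le\kappa$, then some $m_j$ is a solution.*
2. *$\|g(\omega)-g(\omega')\|_\infty\le\lambda^D(\|\omega-\omega'\|_1+W\eta)$.*

*Proof.* (1) The name $v$ keeps weight 1, so $\|\omega_j\|_1\ge1$ for all $j$. Since $(1-\kappa)^DW<1$, some $j$ has $\|\omega_j\|_1>(1-\kappa)\|\omega_{j-1}\|_1$.

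Names whose $j$th part is at distance at least $2\kappa$ from $g^{(j)}$ lose all their weight at this step. They therefore carry less than a $\kappa$ fraction of $\omega_{j-1}$. The unrounded mean is thus within $3\kappa$ of $g^{(j)}$, and $\|m_j-f(m_j)\|_\infty\le3\kappa+\eta\le\epsilon_0$.

(2) Let $\Delta_j=\|\omega_j-\omega'_j\|_1+W\eta$. Write the two unrounded means at step $j$ as $\nu/Z$ and $\nu'/Z'$. Both $\|\nu-\nu'\|_\infty$ and $|Z-Z'|$ are at most $\|\omega_{j-1}-\omega'_{j-1}\|_1$. Also,

$$\frac\nu Z-\frac{\nu'}{Z'}=\frac{\nu-\nu'}Z+\frac{\nu'}{Z'}\cdot\frac{Z'-Z}Z,\qquad\Big\|\frac{\nu'}{Z'}\Big\|_\infty\le1.$$

Rounding adds at most $\eta\le W\eta/Z$. Hence $\|g^{(j)}-g'^{(j)}\|_\infty\le2\Lambda\Delta_{j-1}/Z$, and

$$\Delta_j\le\Delta_{j-1}+\|\omega_{j-1}\|_1\cdot\frac{2\Lambda\Delta_{j-1}}{\kappa Z}\le\lambda\Delta_{j-1}.$$

Since $Z\ge1$ and $2\Lambda\le\lambda$, the claim follows. ∎

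### C.3 The random table

Partition the $B$ base policies into $R$ *blocks*, each of size at least $B/(2R)$. Give each block a *type* $(\tau,y)\in\{0,\dots,T-1\}\times\mathbb F_q$, with $G$ blocks of every type. For each policy $h$ and symbol $x\in\mathbb F_q$, draw $\xi_h(x)\sim\mathrm{Bernoulli}(p)$ independently.

**Lemma 6.** *With probability $1-o(1)$, both of the following hold.*

1. *For all $(k,b)$ as in Theorem 2(a) and all $x_1,\dots,x_k\in\mathbb F_q$, every block contains an $h$ with $\frac1k\sum_j\xi_h(x_j)\le b$.*
2. *For all $U\subseteq\mathcal B$ and $X\subseteq\mathbb F_q$ with $|U|\le G=|X|$, we have $\sum_{h\in U,\,x\in X}(p-\xi_h(x))\le\alpha G^2$.*

*Proof.* (1) For each $k$ it suffices to treat the smallest admissible $b$. Choose $k$ distinct symbols that include all the $x_j$. Weight each symbol by its frequency in the tuple, and let $r=\lfloor bk\rfloor$.

Consider a bit pattern on these symbols with $r$ ones. Its weighted mean, averaged over its $k$ cyclic rotations, is $r/k\le b$. So at least a $1/k$ fraction of these patterns have weighted mean at most $b$. A given $h$ therefore succeeds with probability at least

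$$\frac1k\Pr[\mathrm{Bin}(k,p)=r]\ge\frac{e^{-k\,\mathrm{kl}(r/k\|p)}}{k(k+1)}.$$

The derivative of $x\mapsto k\,\mathrm{kl}(x/k\|p)$ is at least $-\ln\frac{k}{x(1-p)}$. Hence

$$k\,\mathrm{kl}(r/k\|p)-k\,\mathrm{kl}(b\|p)\le\int_0^1\ln\frac k{x(1-p)}\,dx=\ln\frac{ek}{1-p}.$$

Using $k\le n$, $1-p\ge1/n$ and (2), the success probability is at least $n^{C-5}/B$. An entire block fails with probability at most $\exp(-n^{C-5}/(2R))\le e^{-n^3/4}$. There are at most $Rnq^n=e^{O(n\ln n)}$ choices of block and tuple.

(2) By Hoeffding's inequality, each pair $(U,X)$ fails with probability at most $e^{-2\alpha^2G^2}=e^{-2n^{10}}$. There are at most $(B+1)^Gq^G=e^{O(n^9)}$ pairs. ∎

Fix a table with both properties.

### C.4 From statistics of a mixture to a name

For each block $i$ and symbol $x$, define

$$z_i(u)=\sum_{h\in i}u[h],\qquad z_{i,x}(u)=\sum_{h\in i}u[h]\,\xi_h(x).$$

These $R(q+1)$ statistics form a vector $z(u)$. For an arbitrary $z\in[0,1]^{R(q+1)}$, define

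$$\gamma_z(i,x)=\frac{pz_i-z_{i,x}}{\max(z_i,\,4n/R)},\qquad\Gamma_z(\tau,y,x)=\frac1G\sum_{i\text{ of type }(\tau,y)}\gamma_z(i,x),$$

$$\sigma_z(v)=\max_\tau\frac1q\sum_{y\in\mathbb F_q}\Gamma_z(\tau,y,P_v(y)),\qquad\omega_z(v)=\mathrm{clip}\big(\sigma_z(v)/\alpha-3\big).$$

Informally, $\sigma_z(v)$ measures how far the mixture's error falls below $p$ under the name $v$. The functions $\gamma,\Gamma,\sigma$ are at most 1. They are $R^2$-Lipschitz in $z$ with respect to $\ell_\infty$.

Call $z$ *regular* if, for every $(\tau,y)$, at most $G$ symbols $x$ have $\Gamma_z(\tau,y,x)>2\alpha$. Call $z$ *accurate for* $u$ if $\|z-z(u)\|_\infty\le\eta$.

**Lemma 7.** *Accurate vectors are regular. If $z$ is regular, then $\omega_z$ has at most $W$ nonzero entries, and they can be computed in time $\mathrm{poly}(n)$.*

*Proof.* The vector $\gamma_{z(u)}(i,\cdot)$ is a convex combination of $0$ and the vectors $p-\xi_h(\cdot)$ for $h\in i$. Fix $X$ with $|X|=G$. In each block of type $(\tau,y)$, select the one of these vectors with the largest sum over $X$. Lemma 6(2) then gives $\sum_{x\in X}\Gamma_{z(u)}(\tau,y,x)\le\alpha G$. So fewer than $G$ symbols have value above $\alpha$. Since $R^2\eta\le\alpha$, accurate vectors are regular.

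Now let $z$ be regular, and put $E_\tau=\{(y,x):\Gamma_z(\tau,y,x)>2\alpha\}$. Then $|E_\tau|\le Gq$. If $\omega_z(v)>0$, then $\sigma_z(v)>3\alpha$. Since $\Gamma_z\le1$, the polynomial $P_v$ passes through at least $\alpha q$ points of some $E_\tau$.

We have $(\alpha q)^2\ge2n^2Gq$, so Fact 2 lists at most $2TG/\alpha\le W$ candidates in total. We evaluate $\omega_z$ on those that correspond to names. ∎

For regular $z$, run the rule of C.2 on $\omega_z$ and round each coordinate:

$$v_\tau(z)=\kappa\big\lfloor g(\omega_z)/\kappa+\tau/T\big\rfloor\in V.$$

Each $v_\tau(z)$ is within $\kappa$ of $g(\omega_z)$. Call $z$ *revealing* if it is regular and one of its points $m_1,\dots,m_D$ is a solution. Call a shift $\tau$ *stable for* $u$ if $v_\tau(z)=v_\tau(z(u))$ for every $z$ that is accurate for $u$.

**Lemma 8.** *For every $u$, at most $nD$ shifts are unstable.*

*Proof.* For accurate $z$, Lemma 7 gives $\|\omega_z-\omega_{z(u)}\|_1\le2WR^2\eta/\alpha$. By Lemma 5(2) and (3), $\|g(\omega_z)-g(\omega_{z(u)})\|_\infty<\kappa/(2T)$.

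So $\tau$ is unstable only if some coordinate of $g(\omega_{z(u)})/\kappa+\tau/T$ is at distance less than $1/(2T)$ from an integer. Each of the $nD$ coordinates allows at most one such $\tau$. ∎

### C.5 The instances

The actions are $0,\dots,A-1$, and the cost is $I(a\ne\pi^E(s))$. Thus $J(\pi^E)=0$, the instance is 1-recoverable, and $J(\pi)$ is the expected number of mistakes. Every state records its time step. An episode has up to three phases, and the expert plays 0 in the first two.

**Probing.** Each statistic has the form $\sum_hu[h]\phi(h)$ with $\phi(h)\in\{0,1\}$. The first $H_0$ steps devote $K$ steps to each statistic, during which $h$ plays $\phi(h)$. The state counts the nonzero actions for each statistic. Let $\tilde z$ be the final vector of frequencies. Under $\pi_u$, Hoeffding's inequality gives

$$\Pr[\tilde z\text{ is not accurate for }u]\le2R(q+1)e^{-2n}\le e^{-n}.\tag{4}$$

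**Scoring.** The state is $(\tilde z,t,r)$, where $t$ counts completed scoring steps and $r$ counts the mistakes among them. A policy $h$ in a block $i$ of type $(\tau,y)$ plays

$$h(s)=\begin{cases}1&\text{if }\tilde z\text{ is not regular or }\tilde z_i>3n/R,\\ \xi_h\big(P_{v_\tau(\tilde z)}(y)\big)&\text{otherwise.}\end{cases}$$

Put $p'=p-20/n^2$. If $\tilde z$ is not revealing and the updated counts satisfy $r<p't-H/n^2$, the episode enters the trap. Otherwise scoring continues.

**Trap.** Each remaining state carries a fresh uniform string in $\{0,1\}^n$. All base policies play 0. The expert plays $\psi(s)$, where $\psi$ is a function on trap states.

Finally, add $\lceil\log_2B\rceil$ unreachable states on which each base policy plays the bits of its index. These make the policies distinct and form a separator set. The family is indexed by $(f,\psi)$. Its members share one state space, with $\ln S=\mathrm{poly}(n)$.

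**Lemma 9.** *Under $\pi_u$, conditionally on any accurate $\tilde z$, the episode enters the trap with probability at most $e^{-n}$.*

*Proof.* We may assume that $\tilde z$ is not revealing. Write $z=z(u)$ and $v_\tau=v_\tau(\tilde z)$. Lemma 5(1) gives $\omega_{\tilde z}(v_\tau)<1$ for every $\tau$. Hence $\sigma_{\tilde z}(v_\tau)<4\alpha$, and so $\sigma_z(v_\tau)<5\alpha$.

Let $s$ be a scoring state with estimate $\tilde z$. For a block $i$ of type $(\tau,y)$, we claim that

$$\sum_{h\in i}u[h]\,(p-h(s))\le\frac{4n}R\,\gamma_z\big(i,P_{v_\tau}(y)\big).$$

If $\tilde z_i\le3n/R$, then $z_i\le4n/R$ and equality holds. Otherwise the left side is $-(1-p)z_i$. The right side is at least this value, because $z_{i,x}\le z_i$ and the denominator of $\gamma_z$ is at least $4n/R$.

Summing over the blocks gives

$$p-\pi_u(1|s)\le\frac{4n}R\cdot TqG\cdot5\alpha=\frac{20}{n^2}.$$

So the mistakes in the scoring phase are independent Bernoulli variables with mean at least $p'$. By Hoeffding's inequality and a union bound over $t$, the trap is entered with probability at most $He^{-2H/n^4}\le e^{-n}$. ∎

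### C.6 Proof of Theorem 2

**Part (a).** Fix admissible $(k,b)$ and arbitrary $u_1,\dots,u_k$. By Lemma 8, the fraction of blocks whose shift is unstable for some $u_j$ is at most $knD/T\le1/2$. For each $j$, less than a $1/(2n)$ fraction of blocks have $z_i(u_j)>2n/R$. Hence there is a block $i$, of type $(\tau,y)$ say, such that for every $j$ the shift $\tau$ is stable for $u_j$ and $z_i(u_j)\le2n/R$.

Put $x_j=P_{v_\tau(z(u_j))}(y)$. By Lemma 6(1), some $h$ in this block has $\frac1k\sum_j\xi_h(x_j)\le b$.

Roll out $\pi_{u_j}$. By (4) and Lemma 9, with probability at least $1-2e^{-n}$ the estimate is accurate and the trap is avoided. On this event $\tilde z_i\le3n/R$, so $h$ plays $\xi_h(x_j)$ at every state after probing. Since $H\le e^n$,

$$\mathrm{err}(u_j,h)\le\xi_h(x_j)+\frac{H_0}H+2e^{-n}\le\xi_h(x_j)+\frac{n^C}H.$$

Averaging over $j$ proves (a).

**Part (b).** Fix a learner with $Q\le2^{n/C}$ queries, and draw $\psi$ uniformly at random. Train the learner and then run one test episode of $\hat\pi$. Let $\rho$ be the probability that the test estimate $\tilde z$ is revealing.

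Each query can be answered with at most $D$ evaluations of $f$. The test episode needs at most $D$ more, because its scoring states share one estimate. The experiment can thus be simulated with $D(Q+1)\le2^{c_0n}$ evaluations, and it finds a solution with probability at least $\rho$. By Fact 1(1), we can fix $f$ such that $\rho\le2^{-c_0n}$.

Consider a test episode whose estimate is not revealing. Suppose it has $t$ scoring steps and $t'$ trap steps, so that $t+t'=H-H_0$. The trap condition did not hold before its last scoring step. It therefore makes at least $p't-1-H/n^2$ mistakes during scoring.

At each trap step, condition on the training transcript and the episode so far. The fresh state was queried during training with probability at most $Q2^{-n}$. If it was not queried, its expert action is uniform and independent of the learner's action. The expected cost of the step is thus at least $1-1/A-Q2^{-n}\ge p'$.

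Adding the two phases, and using $(H_0+1)/H\le n^{-2}$,

$$\mathbb E[J(\hat\pi)]\ge(1-\rho)\Big(p'(H-H_0)-1-\frac H{n^2}\Big)\ge H\Big(p-\frac{22}{n^2}-\rho\Big).\tag{5}$$

For large $n$ this is at least $H(p-1/n)$. The bound holds on average over $\psi$, so it holds for some $\psi$. ∎

## Appendix D: Deferred materials from Section 5

*Proof of Theorem 4.* Take an instance $f$ of Fact 1(2). Pad it with constant coordinates so that $n$ is large. Sample the table $\xi$, which now has polynomial size, and build the instance of C.5 with $\psi\equiv1$. With probability $1-o(1)$, the table satisfies Lemma 6 and the instance satisfies Theorem 2(a).

This instance has polynomial-size circuits. Regularity can be checked directly, and Lemma 7 computes $\omega_z$. The rule of C.2 makes $D$ passes over at most $W$ names. Each $m_j$ is rounded to a multiple of $\eta$, so all numbers involved have polynomial bit length.

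Every policy in $\Pi_{\mathcal B}$ pays 1 at every trap step. So (5) holds for each $\pi_u$, where $\rho$ is the probability that its rollout produces a revealing estimate. If $J(\pi_u)\le H(p-1/n)$, then

$$\rho\ge\frac1n-\frac{22}{n^2}\ge\frac1{2n}.$$

Run the assumed algorithm, and roll out each policy on its list $n^2$ times. With probability at least $1/2-o(1)$, some rollout produces a revealing estimate, and hence a solution for $f$. Solutions can be verified, so repetition amplifies the success probability. Fact 1(2) completes the proof. ∎
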